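\documentclass[final]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{High-resolution coding of regular stratified sources with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stratified measure is a convex combination of rectifiable measures. It has a mean dimension and a generalized entropy, both defined through Hausdorff measures. We prove a lossy source coding theorem for these two quantities, for stationary processes and random fields that are square integrable and \emph{regular}. Regularity means that each coordinate is either free, with finite conditional differential entropy, or a $C^{1,\alpha}$ function of finitely many earlier coordinates; that these functions have integrable logarithmic size and are selected by labels of finite entropy determined by the source; and that the boundary of a large box carries no negative entropy of volume order. For such a source the quadratic rate-distortion function is
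$R(D)=\frac{\bar m}{2}\ln\frac{\bar m}{2\pi \e D}+\bar H+o(1)$
as $D\to0$, where $\bar m$ and $\bar H$ are the mean dimension and the generalized entropy per site. No mixing is assumed. Every stationary Markov chain whose two-letter law has bounded densities on bounded semialgebraic strata is regular. Special cases include the asymptotic tightness of the Shannon lower bound for square-integrable sources, Pesin's entropy formula for invariant densities of finite entropy, and the Mahler measure formula for polynomials with leading coefficient one. The converse rests on a bound, uniform in the ambient dimension, for the Gaussian area of a manifold defined by sparse equations.
\end{abstract}

\begin{IEEEkeywords}
stratified measures, generalized entropy, rate-distortion function, Shannon lower bound, sources with memory, Hausdorff measure, Pesin's formula
\end{IEEEkeywords}

\section{Introduction}

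Let $\rho=\sum_i q_i\rho_i$ be a mixture of probability measures on Euclidean space, where $\rho_i$ has a density with respect to the Hausdorff measure $\Hm^{m_i}$ on an $m_i$-rectifiable set $E_i$ and the sets $E_i$ are disjoint. Vigneaux \cite{Vig,Vig2} calls such a measure \emph{stratified} and attaches two numbers to it: the mean dimension $m(\rho)=\sum_iq_im_i$ and the generalized entropy
\begin{equation}\label{eq:H}
H(\rho)=-\int\ln\frac{\mathrm d\rho}{\mathrm d\mu}\dd\rho,\qquad \mu=\sum_i\Hm^{m_i}|_{E_i}.
\end{equation}
He shows that the typical realizations of the memoryless source $\rho^{\otimes n}$ lie on strata of dimension about $nm(\rho)$ and fill a total Hausdorff volume of about $\e^{nH(\rho)}$. He also observes that $H(\rho)$ differs from the constant that R\'enyi \cite{Renyi} obtained by quantization, and he suggests relating typicality to the rate-distortion function at high resolution.

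For an entropy to govern compression, the volume of the typical set has to predict the number of codewords needed to cover it. We establish this for sources with memory. Let $X=(X_g)_{g\in\Z^\nu}$ be a stationary $\R^d$-valued source, let $B_n=\{1,\dots,n\}^\nu$, and write from now on $\rho_n$ for the law of $X_{B_n}$. The rate-distortion function is
\begin{equation}\label{eq:RD}
R(D)=\lim_{n\to\infty}\frac1{|B_n|}\inf I(X_{B_n};\hat X),
\end{equation}
the infimum being over all $\hat X$ with $\E|X_{B_n}-\hat X|^2\le D|B_n|$. The limit exists by subadditivity, and for ergodic processes it is the optimal rate of block codes \cite{Berger}. Suppose that the laws $\rho_n$ are stratified, and set
\begin{equation}\label{eq:rates}
\bar m=\lim_n\frac{m(\rho_n)}{|B_n|},\qquad \bar H=\lim_n\frac{H(\rho_n)}{|B_n|}.
\end{equation}
Dividing the volume $\e^{|B_n|\bar H}$ by that of a flat ball of dimension $|B_n|\bar m$ and radius $\sqrt{|B_n|D}$ suggests
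\begin{equation}\label{eq:main}
R(D)=\frac{\bar m}2\ln\frac{\bar m}{2\pi\e D}+\bar H+o(1),\qquad D\to0,
\end{equation}
where the first term is zero if $\bar m=0$.

Several flat cases are known. For absolutely continuous sources, \eqref{eq:main} is the asymptotic tightness of the Shannon lower bound, proved by Linder and Zamir \cite{LZ}; see also Koch \cite{Koch}. Gy\"orgy, Linder and Zeger \cite{GLZ} treated stationary sources whose letters switch between a discrete and a continuous component, so that the strata are parallel to coordinate planes. Charusaie, Amini and Rini \cite{CAR} computed the constant term for a random vector carried by a union of affine subspaces. They applied this to blocks of a moving average, and later studied the dimension of ARMA processes with sparse excitation \cite{CRA}. For curved carriers, Koliander, Pichler, Riegler and Hlawatsch \cite{KPRH} and Riegler, Koliander and B\"olcskei \cite{RKB} gave lower bounds in terms of a parametrized integral over the carrier, or of small-ball constants, which have to be estimated separately.

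Results on a fixed block do not give \eqref{eq:main}, because they let $D\to0$ before $n\to\infty$. The two limits need not commute, even at the leading order, as Geiger and Koch \cite{GK} showed with bandlimited Gaussian processes. Curvature creates a further difficulty. If $X_{n+1}=T(X_n)$ for a smooth chaotic map $T$ preserving a density, then $\rho_n$ lives on the manifold of orbits $(x,Tx,\dots,T^{n-1}x)$. Its dimension is fixed, while $\bar H$ is the mean sum of the positive Lyapunov exponents. Formula \eqref{eq:main} asserts that this manifold cannot pack a significant part of its volume into a few distortion balls by folding. In this case it is Pesin's entropy formula \cite{Pesin,Mane,Liu}.

Our main result, Theorem \ref{thm:main}, proves \eqref{eq:rates} and \eqref{eq:main} for every \emph{regular stratified source} (Definition \ref{def:regular}). Such a source is square integrable, and each of its coordinates is either free or a $C^{1,\alpha}$ function of finitely many earlier ones. The function is selected by a label that depends on the realization, and its range may be unbounded. We require that the labels have finite entropy, that the functions have integrable logarithmic size, that the free coordinates have finite conditional entropy, and that a boundary condition holds. For time series with relations of bounded range, the boundary condition only says that one more entropy is finite. For fields it cannot be omitted (Example \ref{ex:boundary}).

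Thus noise and nonlinear deterministic constraints may be combined in any proportion. For instance, \eqref{eq:main} holds for every stationary Markov chain whose two-letter law has bounded densities on bounded semialgebraic strata (Corollary \ref{cor:markov}), and it gives explicit constants for nonlinear autoregressions with sparse excitation. At $\bar m=d$ it reduces to the theorem of Linder and Zamir for squared error. At $\bar m=0$ it recovers Pesin's formula for invariant densities of finite entropy, and the formula of Lind, Schmidt and Ward \cite{LSW} for a polynomial with leading coefficient one.

The main new ingredient is a nonasymptotic inequality, Theorem \ref{thm:area}. Consider a signal on an $m$-dimensional manifold defined by many sparse equations with Jacobian matrix $L$, observed in noise of size $\sigma$. Two plausible signals differ by a vector that $L$ almost annihilates. At resolution $\sigma$, the manifold therefore appears to have dimension at most about $m$ plus the number of singular values of $L$ below a fixed power of $\sigma$. Summing over all resolutions, a small singular value $s$ hides at most $O(\alpha^{-1}\ln(1/s))$ nats of entropy. For a stationary source, a Szeg\H{o}-type lemma shows that the total hidden per site tends to zero with $D$. No invariant manifolds are constructed, which is why the argument applies to fields and to sources of positive dimension.

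Some tools are borrowed. The sum over resolutions uses the identity of Guo, Shamai and Verd\'u \cite{GSV}, which Wu and Verd\'u \cite{WV} used to relate estimation error and information dimension. Lemma \ref{lem:det} is a version with random coefficients of classical facts on prediction errors and determinants \cite{HL,LT}. The use of countable partitions of finite entropy and of logarithmic integrability to absorb singularities follows Ma\~n\'e \cite{Mane} and Katok and Strelcyn \cite{KS}.

\subsection*{Organization of the paper}

Section \ref{sec:prelim} collects standard facts. Section \ref{sec:manifold} proves the finite-dimensional inequality. Section \ref{sec:sources} defines regular stratified sources and studies their blocks, and Section \ref{sec:coding} proves the coding theorem. Section \ref{sec:examples} contains the applications. The statement on semialgebraic chains is proved in the Appendix.

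\subsection*{Notation}

We write $|\cdot|$ for the Euclidean norm and for cardinality, $A^*$ for the transpose, and $\ln^+=\max(\ln,0)$. The letter $Z$, possibly with primes, denotes a standard Gaussian vector independent of the source. The generalized entropy $H$ reduces to Shannon's entropy for discrete variables. Differential entropy is denoted by $h$ and equals $-\infty$ when there is no density. If $A$ belongs to a $\sigma$-algebra $\G$, then $h(V\,|\,\G;A)$ is the expectation of $\mathbf 1_A$ times the differential entropy of the conditional law of $V$ given $\G$. An exponent $\alpha\in(0,1]$ is fixed throughout.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mixtures of rectifiable measures}

Hausdorff measure is normalized to agree with Lebesgue measure on $m$-planes. Let $\xi$ be a discrete variable of finite entropy. Suppose that, given $\xi=a$, a random vector $X$ has a density $f_a$ with respect to $\Hm^{m(a)}$ on a $C^1$ manifold of dimension $m(a)$, and that $\ln f_\xi(X)$ is integrable. Let $E_m$ be the union of the manifolds of dimension $m$, with those of lower dimension removed. Each $f_a$, extended by zero outside its manifold and outside $E_{m(a)}$, is a density with respect to $\mu=\sum_m\Hm^m|_{E_m}$. So the law of $X$ is stratified, with mean dimension $\E\,m(\xi)$ and density $f=\sum_a\Pb(\xi=a)f_a$. Since $I(X;\xi)=\E\ln(f_\xi(X)/f(X))$,
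\begin{equation}\label{eq:mixture}
H(X)=H(\xi)+H(X|\xi)-H(\xi|X).
\end{equation}
For disjoint strata this is the chain rule of \cite{Vig}.

\subsection{Entropy and Gaussian noise}

We use the following standard facts. In them, $X$ is a square-integrable vector and $V$ is a square-integrable real variable.

\begin{enumerate}
\item[(F1)] Let $\mmse(\gamma)$ be the least mean squared error in estimating $X$ from $X+\gamma^{-1/2}Z$. Then \cite{GSV}
\[
I(X;X+\sqrt u\,Z)=\frac12\int_0^{1/u}\mmse(\gamma)\dd\gamma .
\]
\item[(F2)] If $\sigma$-algebras $\G_k$ increase to $\G$, then $h(V|\G_k)\downarrow h(V|\G)$, and $H(\xi|\G_k)\downarrow H(\xi|\G)$ for discrete $\xi$ of finite entropy. This is the convergence of relative entropy along increasing $\sigma$-algebras \cite{Gray}.
\item[(F3)] $h(V+\sqrt u\,Z)\downarrow h(V)$ as $u\downarrow0$, by lower semicontinuity of relative entropy; see \cite{LZ}.
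\item[(F4)] If $c$ and $\sigma>0$ are $\G$-measurable and $A\in\G$, then
\[
h(V|\G;A)\le\E\,\mathbf 1_A\Big(\frac12\ln(2\pi\sigma^2)+\frac{(V-c)^2}{2\sigma^2}\Big).
\]
\item[(F5)] (Donsker--Varadhan) If $\psi(X,\hat X)$ is integrable and $\tilde X$ is a copy of $\hat X$ independent of $X$, then
\[
I(X;\hat X)\ge\E\,\psi(X,\hat X)-\ln\E\,\e^{\psi(X,\tilde X)}.
\]
\end{enumerate}

\section{Manifolds defined by sparse equations}\label{sec:manifold}

\subsection{Setting}

\begin{definition}[Size]
Let $K\ge1$. A $C^1$ real function $\phi$ has \emph{size at most $K$} if it depends on at most $K$ coordinates, $|\nabla\phi|\le K$, and $|\nabla\phi(x)-\nabla\phi(x')|\le K|x-x'|^\alpha$ for all $x,x'$.
\end{definition}

In this section $\phi_1,\dots,\phi_r$ are functions on $\R^N$ of sizes at most $K_1,\dots,K_r$, and $\Sigma$ is the set of their common zeros. We assume that the matrix $L(x)$ with rows $\nabla\phi_i(x)$ has rank $r$ on $\Sigma$. Then $\Sigma$ is a closed $C^1$ submanifold of dimension $m=N-r$. Put $G=LL^*$ and, for $\tau>0$,
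\begin{align}
\Delta_\tau(x)&=\ln\det\big(\Id+\tau G(x)^{-1}\big),\label{eq:Delta}\\
C_\tau&=51N\tau+\sum_{i=1}^r\ln^+(\tau K_i).\label{eq:C}
\end{align}
Let $N_\tau(x)$ be the number of eigenvalues of $G(x)$ not exceeding $\tau$, and let $N'_\tau$ be the number of $i$ with $K_i>1/\tau$. Considering one eigenvalue or one equation at a time, we get $N_\tau\le2\Delta_\tau$ and
\begin{equation}\label{eq:counts}
\int_0^\tau N_\sigma\frac{\mathrm d\sigma}\sigma\le\Delta_\tau,\qquad
\int_0^\tau N'_\sigma\frac{\mathrm d\sigma}\sigma=\sum_i\ln^+(\tau K_i).
\end{equation}

\subsection{Denoising}

\begin{lemma}\label{lem:denoise}
Let $X$ be a square-integrable random point of $\Sigma$, and let $y\in\R^N$, $\theta\in[0,1]$ and $\gamma>0$. Then
\begin{equation}\label{eq:mmse1}
\mmse(\gamma)\le\theta^2\E|X-y|^2+(1-\theta)^2\frac N\gamma .
\end{equation}
If $\tau=\gamma^{-\alpha/8}\le1/2$, then also
\begin{multline}\label{eq:mmse2}
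\mmse(\gamma)\le\theta^2\E|X-y|^2+(1-\theta)^2\frac m\gamma\\
+\frac{\E N_\tau(X)+N'_\tau+50N\tau}\gamma .
\end{multline}
\end{lemma}

\begin{IEEEproof}
The estimator $\theta y+(1-\theta)(X+\gamma^{-1/2}Z)$ gives \eqref{eq:mmse1}.

For \eqref{eq:mmse2}, take two observations with independent noises,
\[
Y'=X+\sqrt s\,Z',\qquad Y''=X+\sqrt u\,Z'',
\]
where $1/s=\tau\gamma$ and $1/u=(1-\tau)\gamma$. The statistic $\tau Y'+(1-\tau)Y''$ is sufficient for $X$ and has noise variance $1/\gamma$. Hence $\mmse(\gamma)$ is at most the error of any randomized estimator based on $(Y',Y'')$.

Draw $X'$ from the conditional law of $X$ given $Y'$, using fresh randomness. Then $(X',Y')$ has the law of $(X,Y')$, and $Z''$ is independent of $(X,X')$. Let $L'$ consist of the rows of $L(X')$ with $K_i\le1/\tau$, and let $P$ be the spectral projection of $L'^*L'$ for the interval $[0,\tau]$. We use the estimator
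\[
(\Id-P)X'+P\big(\theta y+(1-\theta)Y''\big).
\]
With $v=X'-X$, its error is the orthogonal sum of $(\Id-P)v$ and $P(\theta(y-X)+(1-\theta)\sqrt u\,Z'')$. Therefore
\begin{multline}\label{eq:three}
\mmse(\gamma)\le\tau^{-1}\E|L'v|^2+\theta^2\E|X-y|^2\\
+(1-\theta)^2u\,\E\tr P .
\end{multline}

Let $v_{(i)}$ be the restriction of $v$ to the coordinates on which $\phi_i$ depends. Since $\phi_i(X)=\phi_i(X')=0$,
\[
|\langle\nabla\phi_i(X'),v\rangle|\le K_i|v_{(i)}|^{1+\alpha}.
\]
Both $Y'-X$ and $Y'-X'$ have the law of $\sqrt s\,Z$, so $\E|v_{(i)}|^4\le16\cdot3K_i^2s^2$. By Jensen's inequality, $\E|v_{(i)}|^{2+2\alpha}\le48K_i^2s^{1+\alpha}$. The first term in \eqref{eq:three} is thus at most
\[
48N\tau^{-5}(\tau\gamma)^{-1-\alpha}\le48N\tau^{-7}\gamma^{-1-\alpha}=48N\tau/\gamma .
\]

The vectors $w$ in the range of $P$ that are annihilated by the $N'_\tau$ omitted rows satisfy $|L(X')w|^2\le\tau|w|^2$. They form a space of dimension at least $\tr P-N'_\tau$. By the min-max principle,
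\[
\tr P\le m+N_\tau(X')+N'_\tau .
\]
Finally, $u\le(1+2\tau)/\gamma$ gives $u\tr P\le(\tr P+2N\tau)/\gamma$. Substitute these bounds in \eqref{eq:three}.
\end{IEEEproof}

\subsection{Gaussian area and a Shannon lower bound}

The integral of $\e^{-|x-y|^2/2t}$ over an $m$-plane through $y$ is $(2\pi t)^{m/2}$. The following theorem compares $\Sigma$ with a plane. Its condition on $t$ does not involve $N$, and it assumes no lower bound on the distance between different sheets of $\Sigma$.

\begin{theorem}\label{thm:area}
Let $t>0$ satisfy $\tau:=t^{\alpha/16}\le1/2$. For every $y\in\R^N$,
\begin{multline}\label{eq:area}
\int_\Sigma\exp\Big(-\frac{|x-y|^2}{2t}-\frac4\alpha\Delta_\tau(x)\Big)\dd\Hm^m(x)\\
\le(2\pi t)^{m/2}\exp\Big(\frac4\alpha C_\tau\Big).
\end{multline}
\end{theorem}

\begin{IEEEproof}
Denote the integrand by $w_y$. It is continuous and positive on $\Sigma$, which we may assume nonempty. Let $\chi:\Sigma\to[0,1]$ be continuous with compact support and such that $A=\int\chi w_y\dd\Hm^m>0$. Let $X$ have density $f=\chi w_y/A$. Since $\chi\le1$,
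\begin{equation}\label{eq:a1}
H(X)\ge\ln A+\frac{\E|X-y|^2}{2t}+\frac4\alpha\E\Delta_\tau(X).
\end{equation}
We estimate $I_u=I(X;X+\sqrt u\,Z)$ in two ways as $u\to0$.

First, let
\[
q_u=(2\pi u)^{-m/2}\int_\Sigma\e^{-|X+\sqrt uZ-x|^2/2u}f(x)\dd\Hm^m(x).
\]
Writing $I_u=h(X+\sqrt u\,Z)-h(\sqrt u\,Z)$ gives
\[
I_u+\frac m2\ln(2\pi\e u)=-\E\ln q_u-\frac r2 .
\]
The support of $f$ is a compact subset of a $C^1$ manifold, so its intersection with any ball of radius $\epsilon$ has measure $O(\epsilon^m)$. Hence $q_u$ is bounded by a constant independent of $u$. Rescaling around $X$ shows that $q_u\to f(X)\e^{-|Z^\perp|^2/2}$, where $Z^\perp$ is the component of $Z$ normal to $\Sigma$ at $X$. As $\E|Z^\perp|^2=r$, Fatou's lemma yields
\begin{equation}\label{eq:a2}
H(X)\le\liminf_{u\to0}\Big(I_u+\frac m2\ln(2\pi\e u)\Big).
\end{equation}

Second, apply (F1) and Lemma \ref{lem:denoise} with $\theta=1/(1+\gamma t)$. We have
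\[
\int_0^\infty\theta^2\dd\gamma=\frac1t,\qquad
\int_0^{1/u}(1-\theta)^2\frac{\mathrm d\gamma}\gamma=\ln\frac tu-1+o(1).
\]
For $\gamma<t^{-1/2}$ use \eqref{eq:mmse1} and
\[
(1-\theta)^2N/\gamma\le(1-\theta)^2m/\gamma+N\gamma t^2 .
\]
The last term contributes $Nt/4\le N\tau$ to $I_u$. For $\gamma\ge t^{-1/2}$ use \eqref{eq:mmse2}, and integrate its last term by the substitution $\sigma=\gamma^{-\alpha/8}\in(0,\tau]$ and \eqref{eq:counts}. The result is
\begin{multline}\label{eq:a3}
I_u\le\frac{\E|X-y|^2}{2t}+\frac m2\ln\frac t{\e u}\\
+\frac4\alpha\big(\E\Delta_\tau(X)+C_\tau\big)+o(1).
\end{multline}
Inequalities \eqref{eq:a1}--\eqref{eq:a3} give $\ln A\le\frac m2\ln(2\pi t)+\frac4\alpha C_\tau$. Now let $\chi$ increase to $1$.
\end{IEEEproof}

The passage from such an integral to mutual information is the usual one; compare \cite{KPRH}.

\begin{corollary}\label{cor:slb}
Let $X$ have a density $f$ with respect to $\Hm^m$ on $\Sigma$, with $H(X)$ finite. For $t,\tau$ as in Theorem \ref{thm:area} and every random vector $\hat X$,
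\begin{multline*}
I(X;\hat X)\ge H(X)-\frac m2\ln(2\pi t)-\frac{\E|X-\hat X|^2}{2t}\\
-\frac4\alpha\big(\E\Delta_\tau(X)+C_\tau\big).
\end{multline*}
\end{corollary}

\begin{IEEEproof}
We may assume the right-hand side finite. Apply (F5) to $\psi(x,y)=\ln(w_y(x)/f(x))$ and use \eqref{eq:area}.
\end{IEEEproof}

\section{Regular stratified sources}\label{sec:sources}

\subsection{Definition}

Order the sites of $\Z^\nu$ lexicographically. A \emph{rule} orders the $d$ coordinates at the site $0$ and declares each of them \emph{free} or \emph{bound}. To each bound coordinate it attaches a \emph{relation} of the form
\[
\phi=(\text{that coordinate})-F,
\]
where $F$ is a function of finitely many earlier coordinates, located at sites $g<0$ or earlier at the site $0$. The relations are defined everywhere and have finite size. For a rule $a$, we denote by $K_a\ge1$ a common bound for their sizes.

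A rule is applied at another site by translation. Given a rule $\xi_g$ at every site, the index $i=(g,j)$ denotes the $j$th coordinate at $g$ in the order prescribed by $\xi_g$. Indices are ordered lexicographically. If $i$ is bound, $\phi_i$ is its relation, and its \emph{window} is the finite set of sites involved in $\phi_i$. A bound index at a site of $B_n$ is \emph{inner} if its window lies in $B_n$, and \emph{cut} otherwise.

For a random field $X$ with random rules $\xi$, let $\F_g$ be generated by the $X_{g'}$ and $\xi_{g'}$ with $g'<g$. Let $\F_{(g,j)}$ be generated by $\F_g$, $\xi_g$ and $X_{(g,1)},\dots,X_{(g,j-1)}$. We add a superscript $n$ when only the sites of $B_n$ are used. Define
\begin{align}
h_0&=H(\xi_0|\F_0)+\sum_{i\text{ at }0}h(X_i\,|\,\F_i;\,i\text{ free}),\label{eq:h0}\\
b_n&=\sum_{i\text{ in }B_n}h(X_i\,|\,\F^n_i;\,i\text{ cut}).\label{eq:bn}
\end{align}

\begin{definition}[Regular stratified source]\label{def:regular}
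A stationary field $X=(X_g)_{g\in\Z^\nu}$ in $\R^d$ with $\E|X_0|^2<\infty$ is a \emph{regular stratified source} if there is a measurable map $\xi$, with values in a countable set of rules, such that the \emph{labels} $\xi_g=\xi((X_{g+g'})_{g'})$ satisfy:
\begin{enumerate}
\item[(R1)] $H(\xi_0)<\infty$, $\E\ln K_{\xi_0}<\infty$, and almost surely $\phi_i(X)=0$ for every bound index $i$;
\item[(R2)] $h_0>-\infty$;
\item[(R3)] $\liminf_nb_n/|B_n|\ge0$.
\end{enumerate}
We write $\bar m$ for the expected number of free indices at a site.
\end{definition}

\begin{remark}
If the windows are bounded, (R3) holds as soon as the terms of \eqref{eq:bn} are bounded below by a constant. If in addition $\nu=1$, then $b_n$ is eventually constant, and (R3) just says that this constant is finite. Ergodicity is not assumed, and a label may depend on the whole realization.
\end{remark}

Until the end of Section \ref{sec:coding}, $X$ is a regular stratified source. We abbreviate $B=B_n$ and put $Q_\ell=\{-\ell,\dots,\ell\}^\nu$.

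Given $\xi_B$, the inner relations can be solved one after another. They express $X_B$ as a $C^1$ function of the vector $U$ of free and cut coordinates. Their zero set $\Sigma$ is the graph of this function and fits the setting of Section \ref{sec:manifold}, with $N=d|B|$. We write $G_n$ for the matrix $G(X_B)$.

\subsection{Determinants}

For a bound index $i$, let $L_i=\nabla\phi_i(X)$, a finitely supported vector, and let $e_i$ be the $i$th unit vector. For $\tau\ge0$ and a set $S$ of bound indices, let $\delta_i(\tau,S)$ be the distance from $(L_i,\sqrt\tau e_i)$ to the span of the vectors $(L_k,\sqrt\tau e_k)$ with $k\in S$ and $k<i$. We omit $S$ when it contains all bound indices. The $i$th entry of $L_i$ is $1$, and that of $L_k$ vanishes for $k<i$. So for $i$ at the site $g$,
\begin{equation}\label{eq:deltabound}
1\le\delta_i(\tau,S)^2\le K_{\xi_g}^2+\tau .
\end{equation}
In particular the following numbers are finite:
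\begin{equation}\label{eq:lambda}
\lambda(\tau)=\E\sum_{i\text{ bound at }0}\ln\delta_i(\tau),\qquad\lambda=\lambda(0).
\end{equation}

\begin{lemma}\label{lem:det}
For every $\tau\ge0$,
\[
\lim_n\frac1{2|B_n|}\E\ln\det(G_n+\tau\Id)=\lambda(\tau).
\]
Moreover, $\lambda(\tau)\downarrow\lambda$ as $\tau\downarrow0$. Consequently
\begin{equation}\label{eq:defect}
\lim_{\tau\to0}\lim_{n\to\infty}\frac1{|B_n|}\E\Delta_\tau(X_{B_n})=0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have
\[
\delta_i(\tau,S)^2=\inf_c\Big\{\Big|L_i-\sum_kc_kL_k\Big|^2+\tau(1+|c|^2)\Big\},
\]
where $c$ ranges over finitely supported vectors on $\{k\in S:k<i\}$. Since infima commute, this quantity is continuous when $\tau$ decreases to $0$ and when $S$ increases. Dominated convergence gives $\lambda(\tau)\downarrow\lambda$.

Let $S_n$ be the set of inner indices of $B_n$. Gram--Schmidt orthogonalization gives
\[
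\tfrac12\ln\det(G_n+\tau\Id)=\sum_{i\in S_n}\ln\delta_i(\tau,S_n).
\]
Let $S'_\ell$ be the set of bound indices with window in $Q_\ell$. If $g+Q_\ell\subset B_n$, stationarity shows that the expected contribution of the site $g$ lies between
\[
\E\sum_{i\in S'_\ell\text{ at }0}\ln\delta_i(\tau)
\quad\text{and}\quad
\E\sum_{i\text{ bound at }0}\ln\delta_i(\tau,S'_\ell).
\]
The other sites contribute $o(|B_n|)$ by \eqref{eq:deltabound}. Both bounds tend to $\lambda(\tau)$ as $\ell\to\infty$, which proves the first claim. The inner limit in \eqref{eq:defect} is therefore $2(\lambda(\tau)-\lambda)$.
\end{IEEEproof}

\subsection{Recovering the labels}

Let $(W_g)$ be independent standard Brownian motions in $\R^d$, independent of $X$, and set $Y^t_g=X_g+W_g(t)$. After the coordinates are reordered by the labels, the $W_i$ are still independent Brownian motions, independent of $X$. Every reproduction $\hat X$ of $X_B$ is taken conditionally independent of all the other variables given $X_B$.

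\begin{lemma}\label{lem:labels}
The function $\varepsilon(s)=H(\xi_0|Y^s)$ vanishes at $s=0$ and tends to $0$ as $s\downarrow0$. For $s\ge0$,
\begin{equation}\label{eq:lab1}
\limsup_n\frac1{|B_n|}H(\xi_{B_n}|Y^s_{B_n})\le\varepsilon(s).
\end{equation}
For $s>0$ and every reproduction $\hat X$,
\begin{equation}\label{eq:lab2}
H(\xi_B|\hat X)\le H(\xi_B|Y^s_B)+\frac{\E|X_B-\hat X|^2}{2s}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
By independence of the increments, $\varepsilon(s)$ is also the entropy of $\xi_0$ given all the $Y^u$ with $u\ge s$. As $s\downarrow0$, these $\sigma$-algebras increase to one that determines $X$, hence $\xi_0$. So $\varepsilon(s)\to0$ by (F2).

By subadditivity and stationarity, the left-hand side of \eqref{eq:lab1} is at most $H(\xi_0|Y^s_{Q_\ell})$ for every $\ell$. Apply (F2) again.

Finally, $H(\xi_B|\hat X)\le H(\xi_B|Y_B^s)+I(\xi_B;Y^s_B|\hat X)$, and the last term is at most $I(X_B;Y^s_B|\hat X)$. This is in turn at most the expected relative entropy between two Gaussian laws of covariance $s\Id$ centered at $X_B$ and at $\hat X$, which is the last term of \eqref{eq:lab2}.
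\end{IEEEproof}

\subsection{Dimension and entropy of the blocks}

Put $\tilde H_n=H(\xi_{B_n})+H(X_{B_n}|\xi_{B_n})$.

\begin{proposition}\label{prop:blocks}
For large $n$, the law $\rho_n$ is stratified and has finite entropy. Moreover $m(\rho_n)/|B_n|\to\bar m$, $H(\rho_n)=\tilde H_n-o(|B_n|)$, and
\begin{equation}\label{eq:blocks}
\liminf_n\tilde H_n/|B_n|\ge h_0+\lambda .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Go through the sites of $B$ in order, revealing first the label and then the free and cut coordinates. The inner coordinates are functions of what has already been revealed. The chain rule gives
\begin{align*}
H(\xi_B)+h(U|\xi_B)&=\sum_{g\in B}H(\xi_g|\F^n_g)\\
&\quad+\sum_{i\text{ in }B}h(X_i|\F^n_i;\,i\text{ free})+b_n\\
&\ge|B|h_0+b_n ,
\end{align*}
because conditioning reduces entropy. By (R2) and (R3), this is finite for large $n$. So $U$ has a conditional density given $\xi_B$. Its logarithm is integrable, since $U$ is square integrable.

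Write the Jacobian matrix of the inner relations as $L=(L_1\ L_2)$, where $L_1$ corresponds to $U$ and $L_2$ to the inner coordinates. The matrix $L_2$ is triangular with unit diagonal, and $\Sigma$ is the graph of a map with derivative $A=-L_2^{-1}L_1$. The squared area element of this graph is
\begin{equation}\label{eq:element}
\det(\Id+A^*A)=\det(\Id+AA^*)=\det G_n .
\end{equation}
By the area formula, $X_B$ has a conditional density on $\Sigma$ whose logarithm is integrable, and
\[
H(X_B|\xi_B)=h(U|\xi_B)+\tfrac12\E\ln\det G_n .
\]
Now (R3) and Lemma \ref{lem:det} give \eqref{eq:blocks}.

By Section \ref{sec:prelim}, $\rho_n$ is stratified, and $m(\rho_n)$ is the expected number of free and cut indices in $B_n$. Windows are finite, so the expected number of cut indices is $o(|B_n|)$. The claim on $H(\rho_n)$ follows from \eqref{eq:mixture} and from \eqref{eq:lab1} with $s=0$.
\end{IEEEproof}

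\section{The coding theorem}\label{sec:coding}

We write $\Psi(D)=\frac{\bar m}2\ln\frac{\bar m}{2\pi\e D}$, with $\Psi=0$ if $\bar m=0$.

\subsection{Converse}

\begin{proposition}\label{prop:converse}
We have
\[
\liminf_{D\to0}\big(R(D)-\Psi(D)\big)\ge\limsup_n\tilde H_n/|B_n| .
\]
\end{proposition}

\begin{IEEEproof}
Let $\E|X_B-\hat X|^2\le D|B|$. By conditional independence,
\begin{align*}
I(X_B;\hat X)&=I(X_B,\xi_B;\hat X)\\
&=H(\xi_B)-H(\xi_B|\hat X)+I(X_B;\hat X|\xi_B).
\end{align*}
Bound $H(\xi_B|\hat X)$ by \eqref{eq:lab2} with $s=\sqrt D$. Apply Corollary \ref{cor:slb} for each value of $\xi_B$, always with the same small $t$ and $\tau=t^{\alpha/16}$, and average. Note that
\[
\E C_\tau\le d|B|\big(51\tau+\E\ln^+(\tau K_{\xi_0})\big).
\]
The resulting bound does not depend on $\hat X$. Letting $n\to\infty$, we obtain
\begin{multline*}
R(D)\ge\limsup_n\frac{\tilde H_n}{|B_n|}-\frac{\bar m}2\ln(2\pi t)-\frac D{2t}\\
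-\varepsilon(\sqrt D)-\frac{\sqrt D}2-\frac4\alpha\,\omega(\tau),
\end{multline*}
where
\[
\omega(\tau)=2(\lambda(\tau)-\lambda)+51d\tau+d\,\E\ln^+(\tau K_{\xi_0}).
\]
By Lemma \ref{lem:det} and (R1), $\omega(\tau)\to0$ as $\tau\to0$. Take $t=D/\bar m$ if $\bar m>0$ and $t=\sqrt D$ otherwise, and let $D\to0$.
\end{IEEEproof}

\subsection{Achievability}

The test channel reveals the labels and a noisy copy of the source. Its rate is
\[
J(t)=\limsup_n\frac1{|B_n|}I(X_{B_n};\xi_{B_n},Y^t_{B_n}).
\]

\begin{proposition}\label{prop:rate}
As $t\to0$,
\[
J(t)\le\frac{\bar m}2\ln\frac1{2\pi\e t}+h_0+\lambda+o(1).
\]
\end{proposition}

\begin{IEEEproof}
Define $\G^t_g$ and $\G^t_i$ like $\F_g$ and $\F_i$, with each coordinate $X_k$ replaced by the path $(Y^u_k)_{u\ge t}$. We start from
\[
I(X_B;\xi_B,Y_B^t)\le H(\xi_B)+h(Y^t_B|\xi_B)-\frac{d|B|}2\ln(2\pi\e t).
\]
Expand the first two terms by the chain rule, revealing at each site the label and then the noisy coordinates. At a site $g$ with $g+Q_\ell\subset B$, drop from the conditioning everything outside $g+Q_\ell$. Each of the remaining $o(|B|)$ sites contributes at most a constant. Let $n\to\infty$ and then $\ell\to\infty$. By (F2), and because the Brownian increments after time $t$ are independent of $(X,Y^t)$,
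\begin{equation}\label{eq:J}
J(t)\le H(\xi_0|\G^t_0)+\sum_{i\text{ at }0}h(Y^t_i|\G^t_i)-\frac d2\ln(2\pi\e t).
\end{equation}

\emph{Labels and free indices.} As $t\downarrow0$, the $\sigma$-algebra $\G_i^t$ increases to the one generated by $\F_i$ and the independent paths $W_k$, $k<i$. The same holds for $\G^t_0$. Hence $H(\xi_0|\G_0^t)\to H(\xi_0|\F_0)$. For $t\le u$ we have
\[
h(Y_i^t|\G_i^t;\,i\text{ free})\le h(Y_i^u|\G_i^t;\,i\text{ free}).
\]
Let $t\to0$, using (F2), and then $u\to0$, using (F3) and monotone convergence. This gives
\begin{equation}\label{eq:free}
\limsup_{t\to0}h(Y_i^t|\G_i^t;\,i\text{ free})\le h(X_i|\F_i;\,i\text{ free}).
\end{equation}

\emph{Bound indices.} Fix an integer $\ell\ge1$. Let $A$ be the event that $i$ is bound and $K_{\xi_0}\le\ell$. Let $S$ be the set of bound indices $k<i$ at sites $g\in Q_\ell$ with $K_{\xi_g}\le\ell$. For a configuration $x$, write the orthogonal projection of $\nabla\phi_i(x)$ onto the span of $(\nabla\phi_k(x))_{k\in S}$ as $\sum_kc_k(x)\nabla\phi_k(x)$, and let $\delta(x)$ be the norm of the residual. The Gram matrix of these spanning vectors has determinant at least $1$, and its order and entries are bounded in terms of $\ell$. So on $A$ the functions $c_k$ and $\delta$ are continuous and uniformly bounded, and $\delta\ge1$.

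Put
\[
V=\phi_i(Y^t)-\sum_{k\in S}c_k(Y^t)\phi_k(Y^t).
\]
The gradient of a relation involves only earlier coordinates. Hence $V-Y_i^t$ and $\delta(Y^t)$ are $\G_i^t$-measurable, and (F4) gives
\[
h(Y_i^t|\G_i^t;A)\le\E\,\mathbf 1_A\Big(\frac12\ln\big(2\pi t\,\delta(Y^t)^2\big)+\frac{V^2}{2t\,\delta(Y^t)^2}\Big).
\]
To evaluate the right-hand side we may replace $Y^t$ by $X+\sqrt t\,Z$. Since $\phi_k(X)=0$, the quotient $\phi_k(X+\sqrt t\,Z)/\sqrt t$ tends to $\langle L_k,Z\rangle$. It is bounded by $\ell$ times the norm of at most $\ell$ coordinates of $Z$, selected by $X$. Thus $V/\sqrt t$ converges, with a square-integrable majorant, to a variable that is Gaussian given $X$ with variance $\delta(X)^2=\delta_i(0,S)^2$. It follows that
\[
h(Y_i^t|\G_i^t;A)\le\frac{\Pb(A)}2\ln(2\pi\e t)+\E\,\mathbf 1_A\ln\delta_i(0,S)+o(1).
\]

Let $A'$ be the event that $i$ is bound and $K_{\xi_0}>\ell$. On $A'$ we have $\E(\phi_i(Y^t)^2\,|\,X)\le tK_{\xi_0}^3$. By (F4),
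\[
h(Y_i^t|\G_i^t;A')\le\frac{\Pb(A')}2\ln(2\pi\e t)+\frac32\E\,\mathbf 1_{A'}\ln K_{\xi_0}.
\]
Add these two bounds and sum over $i$. Let $t\to0$ and then $\ell\to\infty$. The sets $S$ increase to the set of all earlier bound indices, so \eqref{eq:deltabound} and dominated convergence give
\begin{equation}\label{eq:bound}
\sum_{i\text{ at }0}h(Y_i^t|\G_i^t;\,i\text{ bound})\le\frac{d-\bar m}2\ln(2\pi\e t)+\lambda+o(1).
\end{equation}
Insert \eqref{eq:free} and \eqref{eq:bound} in \eqref{eq:J}.
\end{IEEEproof}

\subsection{Statement of the theorem}

\begin{theorem}\label{thm:main}
Let $X$ be a regular stratified source on $\Z^\nu$, and let $h_0$ and $\lambda$ be given by \eqref{eq:h0} and \eqref{eq:lambda}.
\begin{enumerate}
\item For large $n$ the law $\rho_n$ of $X_{B_n}$ is stratified. Both limits in \eqref{eq:rates} exist, $\bar m$ is the expected number of free coordinates per site, and $\bar H=h_0+\lambda$.
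\item As $D\to0$,
\[
R(D)=\frac{\bar m}2\ln\frac{\bar m}{2\pi\e D}+\bar H+o(1).
\]
\item The information rate through the Gaussian channel, $I(t)=\lim_n|B_n|^{-1}I(X_{B_n};X_{B_n}+\sqrt t\,Z)$, satisfies
\[
I(t)=\frac{\bar m}2\ln\frac1{2\pi\e t}+\bar H+o(1),\qquad t\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take $\hat X=\E(X_B\,|\,\xi_B,Y^t_B)$. Apply \eqref{eq:mmse2} conditionally on $\xi_B$, with $\theta=0$, $\gamma=1/t$ and $\tau=t^{\alpha/8}$. Since $N_\tau\le2\Delta_\tau$, the limit superior of the distortion per site is at most
\[
t\Big(\bar m+4(\lambda(\tau)-\lambda)+d\,\Pb(K_{\xi_0}>1/\tau)+50d\tau\Big).
\]
Hence, for every $\epsilon>0$ and all sufficiently small $t$,
\begin{equation}\label{eq:RJ}
R\big((\bar m+\epsilon)t\big)\le J(t).
\end{equation}
Apply Proposition \ref{prop:rate} with $t=D/(\bar m+\epsilon)$, and let $D\to0$ and then $\epsilon\to0$. Together with Propositions \ref{prop:blocks} and \ref{prop:converse}, this gives
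\begin{align*}
h_0+\lambda&\le\liminf_n\frac{\tilde H_n}{|B_n|}\le\limsup_n\frac{\tilde H_n}{|B_n|}\\
&\le\liminf_{D\to0}\big(R(D)-\Psi(D)\big)\\
&\le\limsup_{D\to0}\big(R(D)-\Psi(D)\big)\le h_0+\lambda .
\end{align*}
All these quantities are therefore equal. With Proposition \ref{prop:blocks}, this proves the first two claims.

The limit $I(t)$ exists by subadditivity, and \eqref{eq:lab1} gives $I(t)\le J(t)\le I(t)+\varepsilon(t)$. The upper bound in the third claim is then Proposition \ref{prop:rate}. The lower bound follows from \eqref{eq:RJ} and the second claim, on letting $\epsilon\to0$.
\end{IEEEproof}

\begin{remark}
The numbers $\bar m$ and $\bar H$ are defined by \eqref{eq:rates} without reference to labels or to an ordering of the sites. The theorem shows in particular that $h_0+\lambda$ does not depend on these choices. By \cite{GK}, when $\nu=1$ the number $\bar m$ is also the information dimension rate of the source.
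\end{remark}

\section{Applications and connections with other entropies}\label{sec:examples}

\subsection{Sources with noise}

With no bound coordinates, $\bar H$ is the differential entropy rate and we recover the result of \cite{LZ} for squared error. A square-integrable memoryless stratified source of finite entropy is regular if its carriers of dimensions $1,\dots,d-1$ lie in compact $C^{1,\alpha}$ submanifolds: the label records the stratum, and the atom or a coordinate chart. For these measures the constant term of \cite{CAR} is the generalized entropy \eqref{eq:H}, which gives the extension proposed in \cite{Vig}.

The next statement has hypotheses that do not mention labels. It is proved in the Appendix.

\begin{corollary}\label{cor:markov}
Let $X$ be a stationary Markov chain in $\R^d$. Suppose that the law of $(X_{-1},X_0)$ is a finite sum of measures $f_k\Hm^{m_k}|_{E_k}$, where $E_k$ is a bounded semialgebraic set of dimension $m_k$ and $f_k\ge0$ is a bounded measurable function. Then $X$ is a regular stratified source, so \eqref{eq:rates} and \eqref{eq:main} hold.
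\end{corollary}

In the following two examples, $(\beta_n)$ and $(V_n)$ are independent i.i.d.\ sequences. The $\beta_n$ are Bernoulli with parameter $q\in(0,1)$, and the $V_n$ are real and square integrable, with finite differential entropy. In both cases the index $n$ is free when $\beta_n=1$, so that
\[
\bar m=q,\qquad\bar H=H(\beta_0)+q\,h(V_0)+\lambda .
\]

\begin{example}[Nonlinear autoregression]
Let $T:\R\to\R$ have a bounded $\alpha$-H\"older derivative with $|T'|\ge c>0$. Let $X$ be a stationary square-integrable solution of
\[
X_n=T(X_{n-1})+\beta_nV_n,
\]
in which the excitation from time $n$ on is independent of the earlier values of $X$. The label $\beta_n$ is almost surely the indicator of $X_n\ne T(X_{n-1})$. Conditioning on the last excitation time and the state before it gives $h(T(X_0))\ge h(V_0)+q^{-1}\ln c$, which is (R3). The matrix $G_n$ splits into blocks, one for each stretch between two excitations. By \eqref{eq:element},
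\[
\lambda=\frac{q^2}2\sum_{\ell\ge1}(1-q)^{\ell-1}\,\E\ln\sum_{k=0}^{\ell-1}\big((T^k)'(T(X_{-1})+V_0)\big)^2 .
\]
\end{example}

\begin{example}[Unbounded windows]
Let $X_n=\beta_nV_n+a\beta_{n-1}V_{n-1}$ with $a\ne0$. If $\beta_n=0$ and the previous zero of $\beta$ is at $n-\ell$, we use the relation $\sum_{k<\ell}(-a)^kX_{n-k}=0$. If $\beta_n=1$, almost surely no such sum vanishes. So the labels are functions of $X$, and (R1) holds because $\ell$ is geometric.

Only the first zero $k\ge1$ of $\beta$ can be cut, and it is cut when $\beta_0=1$. In that case $(X_1,\dots,X_k)$ is a linear image of $(V_0,\dots,V_{k-1})$ with determinant $a^k$, so the conditional entropy of $X_k$ is at least $-ck$ for a constant $c$. This gives (R3). Distinct relations have disjoint supports, hence
\[
\lambda=\frac{(1-q)^2}2\sum_{\ell\ge1}q^{\ell-1}\ln\sum_{k=0}^{\ell-1}a^{2k}.
\]
Blocks of such processes were studied in \cite{CAR}, with the limits in $D$ and $n$ taken in the other order.
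\end{example}

\subsection{Deterministic sources}

For a bounded source, $\lim_{D\to0}R(D)$ is the Kolmogorov--Sinai entropy of the shift. Indeed, fine finite quantizers give one inequality. The proof of Lemma \ref{lem:labels} applies to the labels given by any finite partition, and yields the other. When $\bar m=0$, Theorem \ref{thm:main} therefore computes this entropy.

\begin{example}[Pesin's formula]
Let $T$ be a $C^{1,\alpha}$ map of a compact smooth $p$-dimensional submanifold of $\R^d$, preserving a density of finite entropy. Let $X$ be the stationary process with $X_n=T(X_{n-1})$. Partition the manifold into finitely many small pieces, each a smooth graph over $p$ coordinates. The rule of a piece lists these $p$ coordinates first and expresses them through $X_{-1}$. It expresses the other coordinates through the first $p$. Only the first $p$ coordinates of $X_1$ are cut, so the source is regular, with $\bar m=h_0=0$.

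Put $A_k=DT^k(X_1)$. The area formula gives
\[
H(\rho_n)=H(\rho_1)+\frac12\E\ln\det\sum_{k<n}A_k^*A_k .
\]
For $n\ge2$ the determinant is at least $\det(\Id+A_{n-1}^*A_{n-1})$. By Hadamard's inequality it is at most $\prod_j\sum_{k<n}|A_kv_j|^2$, where $(v_j)$ is an orthonormal basis adapted to the Oseledets filtration. The multiplicative ergodic theorem \cite{Ruelle} shows that $\bar H$ is the mean sum of the positive Lyapunov exponents. This recovers the formula of \cite{Pesin,Liu} for such densities.
\end{example}

\begin{example}[Mahler measure]
Let $p=\sum_{g\le0}p_gz^g$ be an integer Laurent polynomial in $\nu$ variables with $p_0=1$. Let $X$, with values in $[0,1)$, have the Haar distribution on the group of solutions of $\sum_gp_gx_{g'+g}\equiv0\pmod1$, $g'\in\Z^\nu$. Every coordinate is bound, and the label at $g'$ is the integer value of this sum. Thus $\bar m=h_0=0$.

The characters that are trivial on the group correspond to the multiples of $p$. Newton polytopes add under multiplication, so a nonzero multiple supported in $B_n$ has its leading term at an inner site. The cut coordinates are therefore independent and uniform. Inner coordinates and their labels are functions of the earlier cut coordinates, so the chain rule gives $b_n\ge-H(\xi_0)\cdot\#\{\text{cut sites}\}$. Hence the source is regular.

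By the theorem of Helson and Lowdenslager \cite{HL}, the distance from $p$ to the span of its earlier translates is $\exp\int_{\mathbb T^\nu}\ln|p|$. So the entropy is $\lambda=\int_{\mathbb T^\nu}\ln|p|$, as found in \cite{LSW}.
\end{example}

\begin{example}[The boundary condition is needed]\label{ex:boundary}
Let $(V_k)$ be the centered stationary Gaussian sequence whose spectral measure is the uniform probability on the angular frequencies $[-1/2,1/2]$. Let $X$ be the field on $\Z^2$ whose value at the site $(j,k)$ is $V_k$. With the single rule that equates the values at $(0,0)$ and $(-1,0)$, conditions (R1) and (R2) hold, $\bar m=0$, and $R(D)=0$.

The law $\rho_n$ is $n$-rectifiable, with $H(\rho_n)=h(V_1,\dots,V_n)+\frac n2\ln n$. The $k$th difference of $V$ has variance at most $4^{-k}$. Predicting each $V_k$ from its predecessors then gives $\limsup_nH(\rho_n)/n^2\le-\frac12\ln2$. So \eqref{eq:main} fails.
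\end{example}

\section{Final remarks}

Our proof needs more than rectifiability of the strata. The H\"older condition enters through Lemma \ref{lem:denoise}, where it makes a singular value $s$ visible at a resolution polynomial in $s$. This matches the logarithmic control on small singular values given by Lemma \ref{lem:det}. We make no claim for merely $C^1$ relations.

Two questions are left open. The first is to allow relations that depend on infinitely many coordinates with decaying weights. The second is to characterize the fields satisfying (R1) and (R2) that attain the upper bound $h_0+\lambda$, whose proof does not use (R3).

\appendices
\section{Proof of Corollary \ref{cor:markov}}

We use basic facts on semialgebraic sets from \cite{vdD}.

\begin{lemma}\label{lem:log}
If $\psi>0$ is a semialgebraic function on a bounded semialgebraic set $E$ of dimension $m$, then $\Hm^m(E)<\infty$ and $\ln\psi$ is $\Hm^m$-integrable on $E$.
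\end{lemma}

\begin{IEEEproof}
Up to a set of lower dimension, $E$ is a finite union of semialgebraic pieces, each projecting injectively to a coordinate $m$-plane with Jacobian bounded below. So we may assume $E\subset\R^m$. There $\psi$ satisfies an equation $\sum_{j=0}^pa_j(x)\psi^j=0$ with polynomial coefficients, where $a_0$ and $a_p$ are not identically zero. Cauchy's bound on roots gives $|\ln\psi|\le c+|\ln|a_0||+|\ln|a_p||$. The logarithm of the modulus of a nonzero polynomial is locally integrable.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:markov}]
Take a $C^2$ cylindrical cell decomposition of $\R^{2d}$ compatible with the sets $E_k$. On each cell, every coordinate is either \emph{open} or a \emph{section}. The open coordinates parametrize the cell. A section is a $C^2$ semialgebraic function of the earlier open coordinates, which range over an open set. The projections of the cells to the first factor form a decomposition of $\R^d$ of the same kind. Let $C$ be the cell containing $(X_{-1},X_0)$, and let $C'$ be the cell of $\R^d$ containing $X_0$.

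A cell of positive probability is bounded, and on it the law has a bounded density with respect to the Hausdorff measure of the cell's dimension. Lemma \ref{lem:log}, applied to the area element, shows that the open coordinates have finite joint differential entropy given $C$. By the chain rule, each has finite entropy given $C$ and the earlier coordinates. Since $X_0$ has the law of $X_{-1}$, the same is true of the open coordinates of $X_0$ in $C'$. These entropies stay finite if we also condition on a discrete variable of finite entropy.

We now define the rule. If a coordinate of $X_0$ is a section in $C'$, we bind it by that function. Otherwise, if it is a section in $C$, we bind it by that function. The remaining coordinates are free.

The functions must be made globally defined. Let $\ell\ge0$ be the least integer such that the argument of every function used is at distance at least $2^{-\ell}$ from the complement of its domain. Multiply each function by a cutoff of $C^2$ norm $O(4^\ell)$ that equals $1$ where this distance is at least $2^{-\ell}$ and vanishes where it is less than $2^{-\ell-1}$. On the compact set where the distance is at least $\epsilon$, the $C^2$ norm of the original function is a semialgebraic function of $\epsilon$, and so grows at most like a power of $1/\epsilon$. The resulting rule $\xi_0$ is indexed by $(C,C',\ell)$, and $\ln K_{\xi_0}\le c(1+\ell)$.

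By Lemma \ref{lem:log}, applied to the distances, $\E\ell<\infty$. Hence $H(\xi_0)<\infty$ and (R1) holds. The label $\xi_0$ is a function of $(X_{-1},X_0)$, so by the Markov property the past enters \eqref{eq:h0} only through $X_{-1}$. Free coordinates are open in $C$, which gives (R2). Cut coordinates occur only at the first site and are open in $C'$, so $b_n=b_1>-\infty$. This is (R3).
\end{IEEEproof}

\end{document}
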